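# A critical timescale ratio governs the survival of input information in deep, wide random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is degraded at every noisy nonlinear stage that it crosses, but a slow stage can average away the noise of a faster one. We ask when this averaging wins. We study chains of Langevin units with tanh activation and Gaussian random couplings, driven by a frozen input and read out linearly. At infinite width, we obtain the input-output mutual information exactly, for any depth and any timescales. Letting the depth diverge, we prove that there is a phase transition. At every gain and every positive noise level, information is lost unless timescales may grow from one unit to the next by a critical factor $r_c>1$. This factor is finite precisely below a critical noise level. We locate it within a factor $\pi$ in general, and exactly in the limit of weak noise and near-critical gain. At fixed supercritical gain and vanishing noise, geometric hierarchies have a second transition, from bounded to divergent information, when their ratio equals the chaos multiplier of the network. Finally, nonlinear integration is equivalent in these networks to nonlinear summation with rescaled noise and input, which yields a criterion for choosing between the two.

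## I. Introduction

Many biological and artificial systems pass signals through long sequences of noisy, saturating stages that work at different speeds. Examples include cortical hierarchies [1], signaling cascades [2], and deep reservoirs [3]. A basic question is whether these different speeds are needed to get information through and, if so, how different they must be.

For memoryless stages, the known results are largely negative. Information dissipates along chains of noisy channels [4,5], and noise limits the depth over which signals propagate in wide random networks [6,7]. Dynamics offers a way out. A slow readout can recover information hidden by a fast intermediate [8], and digital relays with growing memory can carry a bit arbitrarily far [9]. For multiscale stochastic systems, propagation rules are known when timescales are infinitely separated [10], and information rates have been computed for Gaussian dynamics [11].

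Nicoletti and Busiello [12] brought nonlinearity into this picture. They considered three randomly coupled Langevin units with infinitely separated timescales, and compared *nonlinear summation* with *nonlinear integration*. They found numerically that fast processing is more informative than slow processing, and that integration usually outperforms summation. They proposed architectures with several processing units and diverse timescales as a direction for future work.

In this work, we solve wide chains of such units at arbitrary depth, with a frozen input and a linear readout, and with no separation of timescales. We first prove that infinitely fast processing is optimal. Our main result concerns finite speeds: at infinite depth, information can survive only above a critical ratio between consecutive timescales. This ratio is strictly larger than one, and it is finite whenever infinitely fast processing succeeds. We then establish three phases at weak noise and identify when integration is the better scheme. All proofs are in the Supplemental Material (SM).

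## II. Results

### A. Deep multiscale information-processing system

We consider units $k=1,\dots,L$, each with $M$ degrees of freedom and a timescale $\tau_k>0$. The input $x_0\sim\mathcal N(0,s_0\mathbb 1)$ is frozen, that is, infinitely slower than every unit. The dynamics is

$$\tau_k\dot x_k=-A_kx_k+f_k+\sqrt{2D_0\tau_k}\,\xi_k, \tag{1}$$

where the $\xi_k$ are independent white noises. The two processing schemes are

$$f_k^{\rm ns}=g\,J_k\,\phi(x_{k-1}),\qquad f_k^{\rm int}=g\,\phi(J_kx_{k-1}),\qquad \phi=\tanh .$$

The entries of $J_k$ are $\mathcal N(0,\sigma^2/M)$. The intra-unit coupling is $A_k=\mathbb 1-\gamma B_k$, where $0\le\gamma<1$ and $B_k$ has $\mathcal N(0,1/M)$ entries. All entries are independent, and $g,\sigma,D_0,s_0>0$. To ensure stability, we fix $m_0$ with $\gamma^{m_0}(m_0+2)<1$ and condition each $B_k$ on $\|B_k^m\|\le m+2$ for $m\le m_0$. The probability of this event tends to one as $M\to\infty$.

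To put both schemes on the same footing, the scalar output is $x_O=a\cdot x_L$, with $a$ a uniformly random unit vector. We denote by $I_L^{(M)}$ the stationary mutual information between $x_0$ and $x_O$. As in [12], it is computed at fixed weights and then averaged over them.

### B. Exact solution for arbitrary timescales

The parameters combine into a gain, a noise level, and an input variance:

$$G=\frac{g^2\sigma^2}{1-\gamma^2},\qquad (D,s)^{\rm ns}=\Big(\frac{D_0}{\sqrt{1-\gamma^2}},\,s_0\Big),\qquad (D,s)^{\rm int}=\sigma^2\,(D,s)^{\rm ns}. \tag{2}$$

Let $\Psi_c(u)=G\,\mathbb E[\phi(X)\phi(X')]$, where $X,X'$ are centered, jointly Gaussian variables with variance $c$ and covariance $u$. Let $e_k(t)=e^{-|t|/\tau_k}$, and let $P_k$ denote convolution with $e_k/2\tau_k$. Starting from $C_0(t)\equiv q_0=s$, define

$$C_{k+1}=P_{k+1}\Psi_{c_k}(C_k)+De_{k+1},\qquad q_{k+1}=\Psi_{c_k}(q_k),\qquad c_k=C_k(0). \tag{3}$$

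**Theorem 1.** *For both schemes, every $L\ge1$, and all timescales,*

$$\lim_{M\to\infty}I_L^{(M)}=I_L:=\frac12\log_2\frac{c_L}{c_L-q_L}.$$

Here $c_k$ is the total variance of unit $k$, and $q_k$ is the part determined by the input. Eq. (3) combines the familiar mean-field recursions in depth [6,7] and in time [13]. From now on the width is infinite, and we write $I^-=\liminf_L I_L$ and $I^+=\limsup_LI_L$.

Let $\langle\cdot\rangle$ denote the average over a standard Gaussian $\zeta$, and set

$$\lambda(c)=G\langle\phi'(\sqrt c\,\zeta)\rangle^2,\qquad \Phi(q,y)=\Psi_{q+y}(q).$$

Thus $\lambda(c)$ is the amplification of a weak signal on a background of variance $c$. For $G>1$, the *critical noise* $D_*$ is defined by $\lambda(D_*)=1$. For $G\le1$, we set $D_*=0$. Let $Q(y)$ be the largest solution of $q=\Phi(q,y)$.

**Theorem 2 (fast processing is optimal).** *Let $\hat q_1=\Phi(s,0)$ and $\hat q_{k+1}=\Phi(\hat q_k,D)$. For all timescales, $I_L\le\frac12\log_2(1+\hat q_L/D)$, and the bound is approached as $\min_k\tau_{k+1}/\tau_k\to\infty$. The suprema of $I^-$ and $I^+$ over all timescale sequences both equal*

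$$I^{\rm opt}=\tfrac12\log_2\big(1+Q(D)/D\big),$$

*which is positive if and only if $D<D_*$.*

### C. Critical timescale ratio

For $r\ge1$, we call a sequence of timescales *$r$-bounded* if $\tau_{k+1}\le r\tau_k$ for all $k$. Such a sequence need not be monotone. We call it *geometric* if $\tau_k=r^k$. The separation needed to transmit information through arbitrarily many units is

$$r_c=\inf\{r\ge1:\ I^+>0\text{ for some $r$-bounded sequence}\}.$$

In a linear geometric chain of unit gain, the fraction of the noise variance that survives $n$ further units is

$$w_n(r)=\int_{\mathbb R}\frac{d\omega}{\pi}\prod_{j=0}^n\frac1{1+r^{2j}\omega^2}.$$

Its generating function is explicit. For $r>1$ and $0\le\theta<r$,

$$W(r,\theta)=\sum_{n\ge0}\theta^nw_n=\prod_{j\ge1}\frac{1-\theta r^{-2j}}{1-\theta r^{1-2j}},\qquad W(r):=W(r,1)=\sum_{n\ge0}r^{-n(n+1)/2}. \tag{4}$$

The theta series $W(r)$ decreases from $W(1)=\infty$ to $W(\infty)=1$.

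We measure the strength of the nonlinearity by $\kappa(c)=\Psi_c(c)/[c\lambda(c)]$, which lies between $1$ and $\pi/2$. Let $\bar c$ be the positive solution of $c=\Psi_c(c)+D$, and put $\bar\kappa=\kappa(\bar c)$.

**Theorem 3 (phase transition).** *Let $G,D,s>0$.*

*(a) If $D\,W(r)>D_*$, then $I_L\to0$ exponentially fast for every $r$-bounded sequence.*

*(b) If $r>\bar\kappa$ and $D\,W(r,\bar\kappa)<D_*$, then $\inf_LI_L>0$ for the geometric sequence of ratio $r$.*

*Moreover, $r_c=\infty$ for $D\ge D_*$, whereas for $D<D_*$,*

$$r_c>1\qquad\text{and}\qquad\frac{D}{D_*-D}\le r_c\le\frac\pi2\,\frac{D_*}{D_*-D}. \tag{5}$$

Equal timescales and slow processing are both $1$-bounded. They therefore lose the input exponentially fast, however strong the coupling and however weak the noise. On the other hand, $D_*\to\infty$ as $G\to\infty$. At any noise level, a fixed ratio $r>\pi/2$ is thus sufficient once the gain is large enough.

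The mechanism resembles condensation in the spherical model [14]. Saturation allows a weak signal to be amplified only while the background variance is below $D_*$. Accumulated noise takes up at least $DW(r)$ of this budget, and the input can occupy only what is left.

Eq. (5) determines $r_c$ within a factor $\pi$ for all parameters. Near the critical gain $G=1$, the two criteria of Theorem 3 merge.

**Theorem 4 (exact critical line at onset).** *Let $G=1+bD$, with $b>0$ fixed and $D\to0$. For a geometric sequence of fixed ratio $r>1$,*

$$I^\pm\longrightarrow\frac12\log_2\max\Big\{1,\frac{b}{2W(r)}\Big\}.$$

*If $b>2$, then $r_c$ converges to the unique solution of $\sum_{n\ge0}r^{-n(n+1)/2}=b/2$.*

### D. Three phases at weak noise

One might expect the need for a hierarchy to disappear with the noise. For $G>1$ it does not, because the network is chaotic and amplifies small fluctuations. Define

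$$q_*=Q(0),\qquad \kappa_*=\kappa(q_*),\qquad \chi=G\langle\phi'(\sqrt{q_*}\,\zeta)^2\rangle .$$

The chaos multiplier $\chi$ is the factor by which a noiseless layer expands small squared distances [6].

**Theorem 5.** *Fix $G>1$ and $s>0$. Then $1<\kappa_*<\chi$, and the following hold.*

*(a) There is $r_0(G)>1$ such that $I_L\to0$ exponentially fast for every $D>0$ and every $r_0$-bounded sequence.*

*(b) If $r<\chi$, then $I^+$ is bounded uniformly over $D>0$ and over $r$-bounded sequences. If also $r>\kappa_*$, the geometric sequence satisfies $\liminf_{D\to0}I^->0$.*

*(c) If $r>\chi$, the geometric sequence satisfies*

$$I^\pm=\frac12\log_2\frac{q_*}{D\,W(r,\chi)}+o(1)\qquad(D\to0). \tag{6}$$

The threshold $r=\chi$ is therefore sharp at every supercritical gain. Below it, reducing the noise cannot buy more than a fixed number of bits. Above it, the chain comes within a constant of the optimum of Theorem 2.

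### E. Integration versus summation

Without noise, the two schemes are related by a change of variables [15]. With noise, Eq. (2) shows that integration replaces $D$ by $\sigma^2D$. It also rescales $s$, which does not enter the criteria and limits above.

**Corollary 6.** *Compare the two schemes at the same $g,\sigma,\gamma,D_0$, with $G>1$.*

*(a) Unless both vanish, $I^{\rm opt}$ is larger for integration if $\sigma<1$, and larger for summation if $\sigma>1$.*

*(b) If $\sigma^2D^{\rm ns}<D_*\le D^{\rm ns}$, integration has $I^->0$ at a finite timescale ratio, while summation has $I^+=0$ for all timescales.*

*(c) For a geometric sequence with $r>\chi$, the difference $I^{\pm,\rm int}-I^{\pm,\rm ns}$ tends to $\log_2(1/\sigma)$ as $D_0\to0$.*

In the normalization of [12], $\sigma^2=\sigma_{\mu\nu}^2/M$, so the condition $\sigma<1$ reads $\sigma_{\mu\nu}^2<M$. This agrees with the finite-size numerics of [12], where summation wins only for large weight variance and small processing units.

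## III. Discussion

We have shown that a hierarchy of timescales is necessary for information to cross arbitrarily many wide, randomly coupled tanh units. The hierarchy need not be steep. By Eq. (5), any ratio above $\pi$ is sufficient when the noise is at most half its critical value. The transitions occur at finite ratios, so they are invisible both in static networks and under infinite timescale separation.

Our results have three main limitations. First, the width is sent to infinity before the depth. Second, the input is frozen, whereas a real input would have to vary more slowly than the last unit. Third, away from the onset regime we bound $r_c$ without computing it, and we do not prove that geometric sequences attain it. Finite widths, time-dependent inputs, and trained weights are natural next steps.

---

# Supplemental Material

Throughout, $K$ denotes a finite constant that may change from line to line.

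## SI. The wide limit: proof of Theorem 1

### A. Intra-unit filtering

We use two standard facts about a matrix $B$ with independent $\mathcal N(0,1/M)$ entries. For fixed $m$ and $n$, one has $\limsup_M\|B^m\|\le m+1$ almost surely [16], and $M^{-1}\mathrm{tr}[(B^T)^mB^n]\to\delta_{mn}$ in probability [17].

The first fact shows that the stability event has probability tending to one. On this event, submultiplicativity gives $\|(\gamma B)^m\|\le K\rho^m$ for all $m$ and some $\rho<1$. Hence $\|e^{-vA}\|\le Ke^{-(1-\rho)v}$ for $v\ge0$. The second fact then gives, in probability,

$$\frac1M\mathrm{tr}\big(e^{-vA^T}e^{-v'A}\big)\to\mathcal K(v,v')=e^{-v-v'}\sum_{n\ge0}\frac{(\gamma^2vv')^n}{n!^2}.$$

With $\beta=\sqrt{1-\gamma^2}$,

$$\iint_{v,v'>0}\mathcal K\,e^{i\omega(v-v')}\,dv\,dv'=\sum_{n\ge0}\frac{\gamma^{2n}}{(1+\omega^2)^{n+1}}=\frac1{\beta^2+\omega^2}.$$

Thus the image of $\mathcal K\,dv\,dv'$ under $w=v-v'$ has density $e^{-\beta|w|}/2\beta$.

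### B. Overlaps

For integration we replace every $x_k$ by $\sigma x_k$, which leaves the information unchanged. The drive becomes $f_k=g\sigma\phi(J_kx_{k-1}/\sigma)$. In both schemes, the input variance is now $s$ and the diffusion coefficient is $\beta D$.

The stationary solution is $x_k=\tilde x_k+\eta_k$, where

$$\tilde x_k(t)=\int_0^\infty e^{-vA_k}f_k(t-\tau_kv)\,dv$$

and $\eta_k$ is the stationary solution of Eq. (1) without drive.

Take two copies $x,x'$ of the system with the same weights. They may (i) be identical, (ii) share only the input, or (iii) have independent inputs and noises. We claim that, in probability,

$$M^{-1}x_k(t)\cdot x_k'(t')\to R_k(t-t'),$$

where $R_k(t)$ equals $C_k(\beta t)$, $q_k$, or $0$, respectively. For $k=0$ this is the law of large numbers. Assume it for $k-1$.

Condition on both trajectories of unit $k-1$. The pairs of coordinates $(f_k^i(t),f_k'^i(t'))$ are then i.i.d. in $i$ and centered, with bounded fourth moments. Their covariance tends in probability to $\beta^2\Psi_{c_{k-1}}(R_{k-1}(t-t'))$, as we now check.

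For integration, this covariance is a bounded continuous function of the overlaps of unit $k-1$, so the induction hypothesis applies directly. For summation, it equals $g^2\sigma^2M^{-1}\phi(x_{k-1}(t))\cdot\phi(x'_{k-1}(t'))$. In this case the $M\times2$ matrix $X=(x_{k-1}(t),x'_{k-1}(t'))$ has a rotation-invariant law. It is therefore distributed as $\Gamma(\Gamma^T\Gamma/M)^{-1/2}(X^TX/M)^{1/2}$, with $\Gamma$ an independent standard Gaussian matrix. Since $\phi$ is bounded and Lipschitz, the law of large numbers gives the stated limit.

For a matrix $S$ depending only on $A_k$, the form $M^{-1}f_k^TSf_k'$ has conditional mean equal to $M^{-1}\mathrm{tr}\,S$ times this covariance. Its conditional variance is at most $K\|S\|^2/M$. Take $S=e^{-vA_k^T}e^{-v'A_k}$ and integrate over $v,v'$. By dominated convergence, in $L^2$,

$$\frac{\tilde x_k(t)\cdot\tilde x_k'(t')}{M}\to\int\frac\beta2e^{-\beta|w|}\,\Psi_{c_{k-1}}\big(R_{k-1}(t-t'-\tau_kw)\big)\,dw. \tag{S1}$$

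Given $A_k$, the noise $\eta_k$ is Gaussian with bounded covariance and is independent of the drives. The cross terms therefore vanish in the limit. In case (i), the noise overlap tends to

$$2\beta D\int_0^\infty\mathcal K\big(v,v+|t-t'|/\tau_k\big)\,dv=De_k\big(\beta(t-t')\big).$$

In the other cases it tends to zero. Comparing with Eq. (3) proves the claim.

### C. Computing the mutual information

We use the two-copy argument of [18]. Let $\mathcal G$ be generated either by the matrices alone, or by the matrices and $x_0$. Then $I_L^{(M)}$ is the difference between the two conditional entropies $h(x_O|\mathcal G,a)$.

Put $V=\tilde x_L-\mathbb E[\tilde x_L|\mathcal G]$, and let $V'$ be a conditionally independent copy. Conditional expectation preserves $L^2$ convergence, so Eq. (S1) gives $|V|^2/M\to v$ and $V\cdot V'/M\to0$ in $L^2$. Here $v+D$ equals $c_L$ for the first choice of $\mathcal G$, and $c_L-q_L$ for the second.

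Let $\psi(\omega)=\mathbb E[e^{i\omega a\cdot V}|\mathcal G,a]$. Since $a$ is uniform on the sphere,

$$\mathbb E\psi\to e^{-\omega^2v/2},\qquad \mathbb E|\psi|^2=\mathbb Ee^{i\omega a\cdot(V-V')}\to e^{-\omega^2v}.$$

Hence $\psi(\omega)\to e^{-\omega^2v/2}$ in $L^2$.

Given $(\mathcal G,a)$, the variable $a\cdot\eta_L$ is an independent Gaussian. Its variance is bounded above and away from zero, and tends to $D$ in probability. By Fourier inversion, the conditional density $p$ of $a\cdot V+a\cdot\eta_L$ satisfies $p\le K$ and converges uniformly, in probability, to the $\mathcal N(0,v+D)$ density.

Fatou's lemma, applied to $-p\log_2(p/K)\ge0$, gives

$$\liminf_M h(x_O|\mathcal G,a)\ge\tfrac12\log_2\big[2\pi e(v+D)\big].$$

The mean conditional variance tends to $v+D$. The Gaussian maximum-entropy bound and Jensen's inequality therefore give the matching upper bound. Subtracting the two entropies proves Theorem 1. ∎

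## SII. Properties of the activation function

**Lemma S1.**

*(a) $\Psi_c(u)=\sum_{n\ \rm odd}b_n(c)(u/c)^n$, with $b_n\ge0$, $b_1=c\lambda(c)$, and $b_3>0$. On $[0,c]$, $\Psi_c$ is convex and $\lambda(c)\le\Psi_c'\le G$. The derivative is jointly continuous in $(c,u)$.*

*(b) $\lambda$ decreases strictly from $G$ to $0$, and $c\lambda(c)$ is increasing.*

*(c) $\Phi(q,y)$ increases in $q$, decreases in $y$, and satisfies $\lambda(q+y)\le\Phi(q,y)/q\le\lambda(y)$. The iterates of $\Phi(\cdot,y)$ from any positive value converge to $Q(y)$. The function $Q$ is continuous and nonincreasing, and $Q(y)>0$ if and only if $y<D_*$.*

*(d) $\kappa(c)$ increases strictly from $1$ to $\pi/2$.*

*Proof.* (a) Mehler's expansion gives $b_n=G\langle\mathrm{He}_n(\zeta)\phi(\sqrt c\zeta)\rangle^2/n!$, which vanishes for even $n$. Gaussian integration by parts gives $b_1=c\lambda(c)$ and $\langle\mathrm{He}_3\,\phi\rangle=c\langle\zeta\phi''(\sqrt c\zeta)\rangle<0$. It also gives $\Psi_c'(u)=G\,\mathbb E[\phi'(X)\phi'(X')]$.

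(b) The function $\phi'(x)$ decreases in $|x|$, and $c\lambda(c)=G\langle\zeta\phi(\sqrt c\zeta)\rangle^2$.

(c) Let $\phi_y(x)=\langle\phi(x+\sqrt y\zeta)\rangle$, so that $\Phi(q,y)=G\langle\phi_y(\sqrt q\zeta)^2\rangle$. The function $\phi_y$ is odd and increasing. With $n_y$ the $\mathcal N(0,y)$ density, for $x>0$ we have

$$\phi_y''(x)=\int_0^\infty\phi''(w)\,[n_y(x-w)-n_y(x+w)]\,dw<0 .$$

Thus $\partial_y\phi_y=\phi_y''/2<0$ for $x>0$, and both monotonicity statements follow. Strict concavity, which also holds at $y=0$, makes $\Phi/q$ decrease strictly in $q$ from $\lambda(y)$ to $0$. This gives the upper bound and the claims on $Q$. The lower bound follows from (a).

(d) With $\phi$ evaluated at $\sqrt c\zeta$, we have $\kappa=\langle\phi^2\rangle/\langle\zeta\phi\rangle^2$. Its limits are $1$ and $\langle|\zeta|\rangle^{-2}=\pi/2$. Put $\epsilon(x)=x\phi'(x)/\phi(x)=2x/\sinh2x$. Then

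$$\frac{d\ln\kappa}{d\ln c}=\frac{\langle\phi^2\epsilon\rangle}{\langle\phi^2\rangle}-\frac{\langle\zeta\phi\,\epsilon\rangle}{\langle\zeta\phi\rangle}.$$

Both $\epsilon$ and $\phi/\zeta$ decrease strictly in $|\zeta|$. They are therefore positively correlated under the Gaussian measure reweighted by $\zeta\phi$, and the derivative is positive. ∎

## SIII. Propagation of fluctuations

### A. Products of filters

Fourier transformation gives

$$(P_L\cdots P_{k+1}e_k)(0)=\int\frac{d\omega}\pi\prod_{j=k}^L\frac1{1+(\tau_j/\tau_k)^2\omega^2}. \tag{S2}$$

This is at least $w_{L-k}(r)$ if all ratios $\tau_{j+1}/\tau_j$ are at most $r$. It is at most $w_{L-k}(r)$ if they are all at least $r$.

For $n\ge1$, let $m_n$ be the integral defining $w_n$ with an extra factor $\omega^2$. Cancelling the last or the first factor of the product gives

$$w_n+r^{2n}m_n=w_{n-1},\qquad w_n+m_n=w_{n-1}/r.$$

Therefore

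$$w_0=1,\qquad\frac{w_n}{w_{n-1}}=\frac{r^{2n-1}-1}{r^{2n}-1},$$

with limiting value $(2n-1)/2n$ at $r=1$. In particular, $w_n\le r^{-n}$ and $w_n^{1/n}\to1/r$.

Write $p=1/r$ and $(x;p^2)_n=\prod_{j=0}^{n-1}(1-xp^{2j})$. Then $w_n=p^n(p;p^2)_n/(p^2;p^2)_n$. Eq. (4) follows from the $q$-binomial theorem and Gauss's identity [19], which for $|x|<1$ read

$$\sum_{n\ge0}\frac{(p;p^2)_n}{(p^2;p^2)_n}x^n=\frac{(px;p^2)_\infty}{(x;p^2)_\infty},\qquad \frac{(p^2;p^2)_\infty}{(p;p^2)_\infty}=\sum_{n\ge0}p^{n(n+1)/2}.$$

### B. Basic inequalities

Let $Y_k=C_k-q_k$ and $y_k=Y_k(0)$. Then $Y_0=0$, $q_{k+1}=\Phi(q_k,y_k)$, and

$$Y_{k+1}=P_{k+1}\big[\Psi_{c_k}(C_k)-\Psi_{c_k}(q_k)\big]+De_{k+1}. \tag{S3}$$

By induction, $Y_k\ge0$ and $C_k$ is positive definite, so $C_k\le c_k$. Also, $P_kF\ge(P_kF)(0)\,e_k$ for every $F\ge0$. Hence, for $k\ge1$,

$$y_ke_k\le Y_k\le y_k,\qquad D\le y_k\le c_k\le G+D,\qquad 0<q_k\le G. \tag{S4}$$

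We also have $c_{k+1}\le\Phi(c_k,0)+D$. The right-hand side is increasing in $c_k$, and its ratio to $c_k$ is strictly decreasing. Thus $\limsup c_k\le\bar c$.

Convexity in Eq. (S3) gives

$$\Psi'_{c_k}(q_k)\,P_{k+1}Y_k\le Y_{k+1}-De_{k+1}\le\Psi'_{c_k}(c_k)\,P_{k+1}Y_k. \tag{S5}$$

**Lemma S2.** *(a) Consider a geometric sequence. If both slopes in Eq. (S5) eventually lie in $[\theta_-,\theta_+]$, with $0\le\theta_-\le\theta_+<r$, then all limit points of $y_k$ lie in $[DW(r,\theta_-),DW(r,\theta_+)]$.*

*(b) If all limit points of $y_k$ lie in $[y_-,y_+]$, then those of $q_k$ lie in $[Q(y_+),Q(y_-)]$.*

*Proof.* For (a), iterate Eq. (S5) and use Eq. (S2). The noise injected in finitely many initial units contributes $O((\theta_+/r)^L)$ to $y_L$. For (b), compare $q_k$ with the iterates of $\Phi(\cdot,y)$ for $y$ slightly outside $[y_-,y_+]$, and use Lemma S1(c). ∎

### C. Fast processing: proof of Theorem 2

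Since $y_k\ge D$ for $k\ge1$, Lemma S1(c) gives $q_L\le\hat q_L$ by induction. This proves the bound on $I_L$. As $\hat q_L\to Q(D)$, it also gives $I^+\le I^{\rm opt}$.

Suppose that all ratios are at least $r>\max\{G,1\}$. Eqs. (S2) and (S5) give $y_k\le DW(r,G)\le Dr/(r-G)$ for all $k$. As $r\to\infty$, the finite-depth bound is approached by continuity, and $I^-\to I^{\rm opt}$ by Lemma S2(b). The positivity criterion is in Lemma S1(c). ∎

## SIV. The transition: proof of Theorem 3

The recursion (3) is not monotone, because a larger variance lowers the gain. We obtain monotone bounds by measuring everything in units of the signal. Set

$$u_k=1/q_k,\qquad Z_k=Y_k/q_k,\qquad z_k=Z_k(0),\qquad H(u,z)=\frac u{\lambda(z/u)} .$$

The function $H$ is homogeneous of degree one and increasing in $z$. It is also increasing in $u$, by Lemma S1(b), since $H=z/[y\lambda(y)]$ with $y=z/u$. Lemma S1(c) becomes

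$$H(u_k,z_k)\le u_{k+1}\le H(u_k,z_k+1). \tag{S6}$$

### A. Loss of information

Convexity gives $\Psi_{c_k}(C_k)\ge C_k\,q_{k+1}/q_k$, so that

$$Z_{k+1}\ge P_{k+1}Z_k+Du_{k+1}e_{k+1}.$$

For an $r$-bounded sequence, iteration and Eq. (S2) yield

$$z_L\ge D\sum_{n=0}^{L-1}w_n\,u_{L-n}. \tag{S7}$$

Assume $DW(r)>D_*$. Then $\lambda(D\sum_{n<N}w_n)<1$ for some $N$. By continuity, there is $\theta\in(0,1)$ such that $y=D\sum_{n<N}\theta^nw_n$ satisfies $\lambda(y)\le\theta$.

Choose $\delta>0$ with $u_k\ge\delta\theta^{-k}$ for $k\le N$. If this bound holds up to some $L\ge N$, Eq. (S7) gives $z_L\ge\delta\theta^{-L}y$. Then Eq. (S6) gives

$$u_{L+1}\ge\delta\theta^{-L}H(1,y)\ge\delta\theta^{-L-1}.$$

Hence $q_L\le\theta^L/\delta$ for all $L$. Since $I_L\le q_L/(2D\ln2)$, part (a) follows.

### B. Localization of fluctuations

Let $\tau_k=r^k$ with $r>1$. We claim that

$$Y_k(t)\le K_0e^{-|t|/2\tau_{k+1}},\qquad K_0=(G+D)(2G+1)^{1/(r-1)}. \tag{S8}$$

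This holds for $k=0$. Assume it for $k$, and put $x=|t|/2\tau_{k+1}$. The triangle inequality gives $P_{k+1}e^{-x}\le2e^{-x}$. Eq. (S5) then gives $Y_{k+1}\le(2G+1)K_0e^{-x}$.

We also have $Y_{k+1}\le G+D$. A weighted geometric mean of the two bounds gives

$$Y_{k+1}\le(G+D)^{1-1/r}\big[(2G+1)K_0\big]^{1/r}e^{-x/r}=K_0e^{-x/r}.$$

This proves the claim. In particular, $\|Y_k\|_1\le4K_0r\tau_k$.

### C. Survival of information

We bound the convex function $\Psi_{c_k}$ by its chord on $[q_k,c_k]$ and use $q_{k+1}\ge\lambda(c_k)q_k$:

$$\frac{\Psi_{c_k}(C_k)-\Psi_{c_k}(q_k)}{q_{k+1}}\le\frac{Y_k}{y_k}\,\frac{\Psi_{c_k}(c_k)}{\lambda(c_k)q_k}=\kappa(c_k)\Big(Z_k+\frac{Y_k}{y_k}\Big).$$

Choose $\kappa'\in(\bar\kappa,r)$ such that $D':=DW(r,\kappa')<D_*$. By Lemma S1(d), there is $k_0\ge1$ with $\kappa(c_k)\le\kappa'$ for $k\ge k_0$. For these $k$,

$$Z_{k+1}\le\kappa'P_{k+1}\big(Z_k+Y_k/y_k\big)+Du_{k+1}e_{k+1}.$$

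Each $P_j$ is a contraction on $L^1$, and $(P_LF)(0)\le\|F\|_1/2\tau_L$. Iterating, for $L>k_0$ we obtain

$$z_L\le D\sum_{n<L-k_0}\kappa'^nw_n\,u_{L-n}+\Delta_L, \tag{S9}$$

where

$$\Delta_L=\frac{\kappa'^{L-k_0}\|Z_{k_0}\|_1}{2\tau_L}+\sum_{k=k_0}^{L-1}\frac{\kappa'^{L-k}\|Y_k\|_1}{2\tau_L\,y_k}.$$

By Eq. (S8), $y_k\ge D$, and $\kappa'<r$, the supremum $\Delta=\sup_L\Delta_L$ is finite.

Choose $U\ge\max_{k\le k_0+1}u_k$ so large that $D'+(\Delta+1)/U\le D_*$. If $u_k\le U$ for all $k\le L$, with $L>k_0$, then Eqs. (S6) and (S9) give

$$u_{L+1}\le H(U,D'U+\Delta+1)=\frac U{\lambda\big(D'+(\Delta+1)/U\big)}\le U .$$

Thus $q_L\ge1/U$ for all $L$. Since $y_L\le G+D$, part (b) follows.

We will need a quantitative version. Let $\bar u=\limsup u_L$ and $\bar\Delta=\limsup\Delta_L$. Taking upper limits in Eqs. (S6) and (S9) gives $\bar u\le H(\bar u,D'\bar u+\bar\Delta+1)$. Equivalently, $D'+(\bar\Delta+1)/\bar u\ge D_*$. Together with Eq. (S8), this gives

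$$\liminf q_L\ge\frac{D_*-D'}{1+\bar\Delta},\qquad\bar\Delta\le\frac{2K_0r\kappa'}{(r-\kappa')\liminf y_k}. \tag{S10}$$

### D. Bounds on the critical ratio

For $D\ge D_*$, Theorem 2 gives $r_c=\infty$. Let $D<D_*$. Since $W(r)\to\infty$ as $r\downarrow1$, part (a) gives $r_c>1$. The remaining bounds in Eq. (5) follow from $W(r)\ge1+1/r$, from $W(r,\bar\kappa)\le r/(r-\bar\kappa)$, and from $\bar\kappa<\pi/2$. ∎

## SV. Weak noise

### A. Onset: proof of Theorem 4

For each $\epsilon>0$ we have $\langle\phi(\sqrt\epsilon\zeta)^2\rangle<\epsilon$. Hence $\bar c\to0$ as $(G,D)\to(1,0)$.

The slopes in Eq. (S5) eventually lie in $[\lambda(2\bar c),G]$, an interval that shrinks to $\{1\}$. By Lemma S2(a), all limit points of $y_k$ equal $DW(r)+o(D)$.

With $c=q+y$, convexity places $\Phi(q,y)/q$ between $\lambda(c)$ and $\Psi_c(c)/c$. Both are $G(1-2c+O(c^2))$. Since $D_*$ and $Q(y)\le\bar c$ tend to zero, it follows that

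$$D_*=bD/2+o(D),\qquad Q(y)+y=\max\{y,bD/2\}+o(D)\quad\text{for }y=O(D).$$

Lemma S2(b) now gives the limit of $I^\pm$. Finally, $\bar\kappa\to1$ and $D_*/D\to b/2$, so Theorem 3 gives the limit of $r_c$. ∎

### B. Fixed gain: proof of Theorem 5

The numbers $p_n=b_n(q_*)/q_*$ sum to one. In terms of them,

$$\kappa_*=1/p_1,\qquad\chi=\sum_nnp_n\ge1+2(1-p_1).$$

Lemma S1(d) gives $1/2<2/\pi<p_1<1$, and hence $1<\kappa_*<\chi$. Also $\chi<G$.

For $D>1$, part (a) follows from Theorem 3(a) once $W(r_0)>D_*$, and $I_L\le\frac12\log_2(1+G)$. We may therefore assume $D\le1$.

**Lemma S3.** *Let $v_k>0$ and $0<\alpha\le1$. Suppose that, for large $k$, we have $v_{k+1}\ge\alpha v_k$, and $v_{k+N}\ge2v_k$ whenever $v_k,\dots,v_{k+N-1}\le\epsilon$. Then $\liminf v_k\ge\alpha^N\epsilon$.*

*Proof.* In either case, $v_{k+N}\ge\min\{2v_k,\alpha^N\epsilon\}$. ∎

**The variance stays of order one.** Consider an $r$-bounded sequence with $r<G$. From $C_k\ge c_ke_k$ and $C_{k+1}\ge\lambda(c_k)P_{k+1}C_k$, we get

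$$c_{k+n}\ge c_k\,w_n\prod_{j=k}^{k+n-1}\lambda(c_j).$$

Choose $\epsilon$ with $\lambda(\epsilon)>r$, and then $N$ with $w_N\lambda(\epsilon)^N\ge2$. Lemma S3 applies with $\alpha=\min\{1,w_1\lambda(G+1)\}$. Hence $c_k\ge c_{\min}>0$ for large $k$, where $c_{\min}$ depends only on $G$ and $r$.

**Part (a).** Take $c_{\min}$ for the ratio $\sqrt G$, and let $\nu>0$ be the minimum of $b_3(c)/(Gc)$ on $[c_{\min},G+1]$. We keep the cubic term in Lemma S1(a) and use Eq. (S4):

$$\Psi_{c_k}(C_k)-\frac{C_k}{q_k}\Psi_{c_k}(q_k)\ge\frac{b_3(c_k)}{c_k^3}\,C_k(C_k^2-q_k^2)\ge\frac{b_3(c_k)}{c_k}\,y_k\,e_k^3 .$$

Since $q_{k+1}\le Gq_k$, for large $k$ this gives

$$Z_{k+1}\ge P_{k+1}\big(Z_k+\nu z_ke_k^3\big).$$

The spectral density of $e_k^3$ is at least one third of that of $e_k$. For any fixed $N$ and all large $L$, we therefore have

$$z_L\ge\frac\nu3\sum_{n=1}^Nw_n\,z_{L-n}.$$

Choose $r_0\in(1,\sqrt G)$ with $\nu(W(r_0)-1)>3$. There are then $N$ and $\theta<1$ with $\frac\nu3\sum_{n=1}^N\theta^nw_n(r_0)\ge1$. By induction, $z_L\ge\delta\theta^{-L}$ for some $\delta>0$. As $I_L=\frac12\log_2(1+1/z_L)$, part (a) follows.

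**Part (b).** Let $r<\chi'<\chi$, and define

$$E_k=\frac{q_k\Psi'_{c_k}(q_k)}{\Psi_{c_k}(q_k)}\ge1 .$$

Eqs. (S4) and (S5) give

$$z_{k+n}\ge z_k\,w_n\prod_{j=k}^{k+n-1}E_j .$$

The factor $E_k$ is a continuous function of $(q_k,y_k)$, equal to $\chi$ at $(q_*,0)$.

Suppose that $k$ is large and $z_j\le\epsilon\le1$ for $k\le j<k+N$. Then $y_j\le\epsilon G$ and $c_{\min}/2\le q_k\le G$. By monotonicity, $q_j$ lies between the iterates of $\Phi(\cdot,\epsilon G)$ started from $c_{\min}/2$ and those of $\Phi(\cdot,0)$ started from $G$. These converge to $Q(\epsilon G)$ and $q_*$.

For small enough $\epsilon$, there is thus $N_0$ such that $E_j\ge\chi'$ for $k+N_0\le j<k+N$. Choose $N$ with $w_N\chi'^{N-N_0}\ge2$. Lemma S3, with $\alpha=w_1$, gives $\liminf z_k\ge z_{\min}>0$. The constant $z_{\min}$ depends only on $G$ and $r$, so $I^+\le\frac12\log_2(1+1/z_{\min})$ uniformly.

Now take the geometric sequence with $\kappa_*<r<\chi$, and fix $\kappa'\in(\kappa_*,r)$. As $D\to0$, we have $\bar c\to q_*$. Hence $\bar\kappa<\kappa'$ and $D'\le D_*/2$ for small $D$. Moreover, $y_k=c_kz_k/(1+z_k)$ gives

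$$\liminf y_k\ge\frac{c_{\min}z_{\min}}{1+z_{\min}}.$$

Eq. (S10) then bounds $\liminf q_L$, and with it $I^-$, away from zero uniformly in small $D$.

**Part (c).** Fix $\epsilon\in(0,\min\{1,r-\chi\})$. Choose $\delta>0$ such that both slopes in Eq. (S5) are within $\epsilon$ of $\chi$ whenever $|q_k-q_*|\le\delta$ and $y_k\le\delta$. Choose $\delta'\in(0,\delta]$ with $Q(\delta')>q_*-\delta$.

The iterates of $\Phi(\cdot,\delta')$ and $\Phi(\cdot,0)$ started from $s$ are within $\delta$ of $q_*$ from some step $k_0$ onward, and $k_0$ does not depend on $D$. If $y_k\le\delta'$ for all $k<L$, then $q_k$ lies between these iterates for $k\le L$. Eq. (S5) then gives

$$y_L\le G^{k_0}D\,W(r,\chi+\epsilon).$$

For small $D$ this is at most $\delta'$. By induction, $y_L\le\delta'$ for every $L$.

Lemma S2 now places all limit points of $y_L/D$ in $[W(r,\chi-\epsilon),W(r,\chi+\epsilon)]$, and those of $q_L$ at $q_*+o(1)$. Letting $D\to0$ and then $\epsilon\to0$ proves Eq. (6). ∎

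### C. Comparing the schemes: proof of Corollary 6

By Eq. (2), the two schemes have the same $G$, and $D^{\rm int}=\sigma^2D^{\rm ns}$. Part (a) holds because $Q(D)/D$ is strictly decreasing for $D<D_*$ and vanishes for $D\ge D_*$. Part (b) follows from Theorem 2 for summation and from Theorem 3(b) for integration. Part (c) follows by subtracting the two instances of Eq. (6). ∎
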